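# Pareto Fronts of Restricted Bicriterial Planar N-Median Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed number $N$ of interacting new facilities is to be placed outside the interior of a convex polygon with $K$ edges. There are $M$ existing facilities and two rectilinear median objectives. We show that the worst-case number of points and segments in the Pareto front is
$$\Theta\big(\mu^{N-1}(K+M\alpha(\mu))\big),\qquad \mu=\min\{M,K\},$$
where $\alpha$ is the inverse Ackermann function. The worst-case number of connected components is $\Theta(\mu^N)$. The front, with one Pareto location for each of its points, can be computed in $O(\mu^{N-1}(M+K)\log(M+K))$ time.

One ingredient is a bound of $O(n+c\,\alpha(c))$ for the lower envelope of $c$ concave chains with $n$ edges in total.

**Keywords:** Multifacility Location, Forbidden Regions, Bicriteria Optimization, Lower Envelopes

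## 1 Introduction

For a single new facility, forbidden regions and multiple criteria are both well studied; see [Hamacher and Nickel, 1992] and [Hamacher and Nickel, 1993]. Pareto locations of one facility under constraints are described in [Carrizosa et al., 1995], [Puerto and Rodríguez-Chía, 2008] and [Günther, 2017].

Less is known for interacting facilities. With one criterion and no restriction, the rectilinear problem reduces to minimum cuts [Picard and Ratliff, 1978]. With forbidden regions it is APX-hard if the number of new facilities is part of the input [Maier and Hamacher, 2019]. For two new facilities, [Nickel, 1993] treats a forbidden rectangle and a second criterion as two separate problems, and leaves their combination to later work.

We ask how complicated the trade-off between two criteria can become when interacting facilities have to avoid a convex region. We know of no earlier bound on this.

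Let $Ex_m=(a_m,b_m)$, $m=1,\dots,M$, be the existing facilities, and let $X=(X_1,\dots,X_N)$ with $X_i=(x_i,y_i)$ be the new ones. Let $\mathcal R$ be a compact convex polygon with non-empty interior and $K$ edges, and put $F=\mathbb R^2\setminus int(\mathcal R)$. For non-negative weights the *restricted bicriterial $N$-Median problem* (RBNM) is
$$\min_{X\in F^N} f(X)=(f^1(X),f^2(X)),\qquad f^q(X)=\sum_{i,m}w^q_{mi}\,l_1(Ex_m,X_i)+\sum_{i<j}v^q_{ij}\,l_1(X_i,X_j).$$
A vector $z$ *dominates* $z'$ if $z\le z'$ and $z\ne z'$. We write $nd(Z)$ for the set of non-dominated points of $Z\subseteq\mathbb R^2$. The *front* is $\mathcal Z_{par}=nd(f(F^N))$. Its *size* is the least number of points and segments, with or without endpoints, whose union it is.

Throughout, $N\ge1$ is fixed, implied constants may depend on $N$, and $\mu=\min\{M,K\}$. We prove that the worst-case size is
$$\Theta\big(MK^{N-1}\alpha(K)\big)\quad\text{if }K\le M,\qquad\qquad\Theta\big(KM^{N-1}+M^N\alpha(M)\big)\quad\text{if }M\le K,$$
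and that the worst-case number of components is $\Theta(\mu^N)$. The lower bounds require $M$ and $K$ to exceed a constant depending on $N$.

For $M=K$ the worst-case size is thus $\Theta(M^N\alpha(M))$, which is superlinear already for one facility. For fixed $M$ the size is only $O(K)$, although the facilities can be assigned to the edges in $K^N$ ways. We also compute the front in time within a logarithmic factor of its worst-case size, counting real arithmetic at unit cost. The results carry over to $l_\infty$ by the usual linear change of coordinates.

Section 2 collects the tools, and Section 3 gives the algorithm. Section 4 proves the upper bounds, and Section 5 constructs instances that attain them. Section 6 lists open questions.

## 2 Basic Concepts

The weighted-sum method of [Nickel, 1993] does not suffice once a region is forbidden.

**Example 2.1.** Let $\mathcal R=[-1,1]\times[-10,10]$, $Ex_1=(-1,0)$, $Ex_2=(1,0)$ and
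$$f^q(X)=l_1(Ex_q,X_1)+2\,l_1(Ex_q,X_2)+\tfrac12 l_1(X_1,X_2).$$
If some $|x_i|<1$, both objectives are at least $10$. Otherwise each facility can be moved to $Ex_1$ or $Ex_2$ without increasing any distance. Hence $\mathcal Z_{par}=\{(0,6),(3,5),(5,3),(6,0)\}$. No weighted sum finds the two middle points.

We add two existing facilities of weight zero at opposite corners of the bounding box of $\mathcal R$. Let $\Omega$ be the bounding box of all existing facilities. Projecting the new facilities onto $\Omega$ increases no distance and keeps them in $F$. So we call $X$ *feasible* if $X\in(F\cap\Omega)^N$. By compactness, every attainable value equals or is dominated by a point of the front.

The lines $x=a_m$ and $y=b_m$ are the *construction lines*. The hyperplanes $x_i=a_m$, $y_i=b_m$, $x_i=x_j$ and $y_i=y_j$ partition $\Omega^N$ into relatively open polytopes, called *cells*. The function $f$ is affine on the closure of each cell. After sorting the $a_m$ and $b_m$ and forming prefix sums of the weights, we can find the cell of a point, and this affine function, in $O(\log M)$ time.

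To break ties, let $f^0$ be the median objective with all weights equal to $1$, and put
$$\kappa(X)=(f^0(X),x_1,y_1,\dots,x_N,y_N).$$
We say that $Y$ *beats* $X$ if $f(Y)$ dominates $f(X)$, or if $f(Y)=f(X)$ and $\kappa(Y)$ is lexicographically smaller than $\kappa(X)$. A feasible $X$ that is beaten by no feasible point is *canonical*. Each point of the front is the image of exactly one canonical location.

**Lemma 2.1.**

a) *If $Y$ beats $X$, so does every point other than $X$ on the segment from $X$ to $Y$.*

b) *Let $X$ lie in the cell $\sigma$. Whether $X+\varepsilon D$ lies in $\Omega^N$ and beats $X$ for all small $\varepsilon>0$ depends only on $\sigma$ and $D$.*

c) *If $f^0$ is affine on a segment in $\Omega^N$, the relative interior of the segment lies in one cell.*

**Proof.** Part a) follows from the convexity of $f^0,f^1,f^2$. Each of these is a non-negative combination of the absolute values of the affine forms defining the cells. The directional derivatives of these absolute values depend only on the signs of the forms, and the sides of $\Omega$ lie on construction lines. This gives b). In c), each absolute value must be affine on the segment, so no form changes sign on it. □

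The next lemma follows trees of tight inequalities, a classical device for systems with two variables per inequality [Aspvall and Shiloach, 1980]. In unbounded dimension such paths can be exponentially long [Gärtner et al., 2013].

**Lemma 2.2.** *Let $d$ and $r$ be fixed. Let $P\subseteq\mathbb R^d$ be given by $n$ inequalities with at most two variables each, including an upper and a lower bound for every variable. Let $g^1,g^2,h_1,\dots,h_r$ be affine functions with $(h_1,\dots,h_r)$ injective. For $t\in g^1(P)$, let $\pi(t)$ minimize $(g^2,h_1,\dots,h_r)$ lexicographically on $P\cap\{g^1=t\}$.*

*Then $g^2(\pi(t))$ is convex in $t$, and $\pi$ is a polygonal path along edges of $P$ with $O(n)$ vertices. In $O(n\log n)$ time one can compute $\pi$ or find that $P$ is empty.*

**Proof.** The convexity is that of the value function of a linear program. We may assume that all functions are linear. For $U\subseteq\{1,\dots,d\}$, let $P_U\subseteq\mathbb R^U\subseteq\mathbb R^d$ be defined by the inequalities that involve only variables in $U$. Put
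$$g=(g^1,\ g^2+\varepsilon h_1+\dots+\varepsilon^rh_r).$$
The edges of the $P_U$ and of the slices $P\cap\{g^1=t\}$ have finitely many directions. So for small $\varepsilon>0$, each vertex of each polygon $g(P_U)$ has a unique preimage in $P_U$. Moreover, $\pi(t)$ is the unique preimage of the lowest point of $g(P)$ above $t$. Hence $\pi$ runs along edges of $P$.

It suffices to find $O(n)$ candidates in $\mathbb R^U$ that include the preimages of all vertices of $g(P_U)$. We use induction on $|U|$, the case $|U|=1$ being trivial.

Consider the inequalities in two given variables $\xi_i,\xi_j$ whose coefficients are non-zero and have a given sign pattern. They combine into one condition $\xi_j\le\gamma(\xi_i)$ or $\xi_j\ge\gamma(\xi_i)$, where $\gamma$ is a strictly monotone piecewise linear bijection of $\mathbb R$. There are $O(1)$ such functions, each with $O(n)$ pieces.

Let $\xi\in P_U$ be the preimage of a vertex of $g(P_U)$. Join $i,j\in U$ if one of the conditions on $\xi_i,\xi_j$ is tight at $\xi$.

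**Case 1: The graph is disconnected.** Then $P_U$ coincides near $\xi$ with $P_{U'}\times P_{U''}$ for some partition of $U$ into two non-empty sets. The point $\xi$ is the unique minimizer on $P_U$ of some linear function of $g$. By convexity it is also the unique minimizer on the product. So it is the preimage of a vertex of the Minkowski sum $g(P_{U'})+g(P_{U''})$. There are $O(n)$ such vertices, and merging the two polygons yields them with their preimages.

**Case 2: The graph is connected.** The equations $\xi_j=\gamma(\xi_i)$ along a spanning tree define a polygonal curve through $\xi$ on which every coordinate is strictly monotone. There are $O(1)$ possible curves. Cut each one wherever a coordinate reaches a breakpoint of one of the functions $\gamma$. This gives $O(n)$ straight parts, and on each of them $P_U$ is described by $O(1)$ inequalities. Since $\xi$ is a vertex of $P_U$, it is an endpoint of the intersection of one such part with $P_U$.

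Each candidate is tested for membership in $P_U$ in $O(\log n)$ time. The convex hull of the images of the surviving candidates is $g(P_U)$. We treat $\varepsilon$ symbolically, which only requires signs of polynomials of bounded degree. □

A *track* is a polygonal path in $\Omega^N$ along which $f^1$ is strictly monotone and on whose edges $f$ is affine. A single point counts as a track with one edge.

**Lemma 2.3.** *Let $S=S_1\times\dots\times S_N$, where each $S_i$ is a point of $\Omega$, an edge of $\mathcal R$, or $\Omega$ itself. Let $m(S_i)$ be one plus the number of construction lines that meet $S_i$ without containing it, and put $m=\sum_i m(S_i)$.*

*The points of $S$ that are unbeaten in $S$ lie on $O(1)$ tracks in $S$ with $O(m)$ edges. The function $f^0$ is affine on these edges, and the tracks can be computed in $O(m\log(M+1))$ time.*

**Proof.** We treat separately each of the $O(1)$ closed regions obtained by fixing the order of the $x_i$ and the order of the $y_i$. In such a region the interaction terms are linear.

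For $q=0,1,2$ and each coordinate $\xi$, let $\varphi^q_\xi$ be the part of $f^q$ that involves $\xi$ and the existing facilities. It is convex and has $O(m)$ pieces on $S$. Introduce a variable $u^q_\xi\ge\varphi^q_\xi(\xi)$, bounded above by a large constant. Let $g^q$ be the sum of the $u^q_\xi$ and the interaction terms of $f^q$.

Apply Lemma 2.2 to the resulting polytope $P$, breaking ties by $(g^0,X,u)$. Keep the initial part of $\pi$ whose image under $(g^1,g^2)$ is non-dominated in the image of $P$. On this part every $u^q_\xi$ equals $\varphi^q_\xi(\xi)$, since otherwise it could be lowered. So $g^q=f^q$ there, and we obtain a track on whose edges $f^0$ is affine.

Let $X$ belong to the region and be unbeaten in $S$. Since $g^q\ge f^q$ on $P$, the value $f(X)$ is non-dominated in the image of $P$. Thus the track contains a point $Y$ with $f(Y)=f(X)$ and $\kappa(Y)\le\kappa(X)$ lexicographically. Hence $Y=X$. □

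## 3 Solving (RBNM)

For a canonical $X$ let $I(X)=\{i:X_i\in\partial\mathcal R\}$. This can be a proper subset of $\{1,\dots,N\}$, so we cannot restrict the search to the boundary. We cover the canonical locations by tracks in two ways.

### 3.1 Polygons with few edges

Choose $I\subseteq\{1,\dots,N\}$ and an edge $S_i$ of $\mathcal R$ for each $i\in I$. Put $S_i=\Omega$ for $i\notin I$. We call $S=\prod_i S_i$ an *edge problem*.

**Proposition 3.1.** *The canonical locations lie on $O(K^N)$ tracks with $O(K^{N-1}(M+K))$ edges in total.*

**Proof.** A canonical $X$ belongs to an edge problem $S$ with $I=I(X)$. All points of $S$ near $X$ are feasible, so $X$ is unbeaten in $S$ by Lemma 2.1 a). Apply Lemma 2.3 to all $O(K^N)$ edge problems.

A line meets at most four edges of $\mathcal R$, so $\sum_e m(e)=O(M+K)$, where $e$ runs over the edges. The term $m(\Omega)=O(M)$ occurs only if $|I|\le N-1$. Summing over all edge problems gives the bound. □

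### 3.2 Few existing facilities

Mark every point in which a construction line meets an edge of $\mathcal R$ without containing that edge. The marked points and the open arcs of $\partial\mathcal R$ between them are the *pieces*. There are $O(M)$ pieces, and all points of a piece have the same position relative to the construction lines.

The sides of the bounding box of $\mathcal R$ lie on construction lines. Therefore an arc either is part of an axis-parallel edge or meets no construction line.

For a piece $A$, let $\hat A\subseteq\mathcal R$ be its closed convex hull, and let $\nu(A)$ be one plus the number of vertices of $\mathcal R$ in $A$. Then $\hat A$ is described by $O(\nu(A))$ inequalities, and $\sum_A\nu(A)=O(M+K)$.

The *type* of a canonical $X$ is $\tau=(I,(A_i)_{i\in I},\sigma)$, where $I=I(X)$, $A_i$ is the piece containing $X_i$, and $\sigma$ is the cell of $X$. Put
$$Q_\tau=\{Y\in cl(\sigma):Y_i\in\hat A_i\text{ for all }i\in I\}.$$
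In $Q_\tau$ the facilities of $I$ are confined to the *forbidden* region. The next lemma says that $X$ is a worst point of this polytope. Convexity also limits the number of components in the complement of a family of convex sets [Kovalev, 1988], and the lemma is in that spirit.

**Lemma 3.2.** *Let $X$ be canonical of type $\tau$, and let $Y\in Q_\tau$. For small $\varepsilon>0$ the point $X'=X-\varepsilon(Y-X)$ is feasible and lies in $\sigma$. Consequently $X$ beats no point of $Q_\tau$.*

**Proof.** Since $\sigma$ is relatively open, $X'\in\sigma$. For $i\notin I$, the point $X'_i$ stays outside $\mathcal R$. For $i\in I$, the boundary point $X_i$ is a strict convex combination of $X'_i$ and $Y_i\in\mathcal R$, so $X'_i\notin int(\mathcal R)$.

Both $f$ and $\kappa$ are affine on $cl(\sigma)$. If $X$ were to beat $Y$, then $X'$ would beat $X$. □

There are far more than $M^N$ cells, but few of them occur. The reason, as in [Picard and Ratliff, 1978], is that optimality depends only on the order of the coordinates.

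**Lemma 3.3.** *Fix $I$ and the pieces $A_i$. The cells occurring in types with these data belong to a list of length $O(1)$ if $|I|=N$, and of length $O(M)$ otherwise. The list can be computed in a time that exceeds this bound by a logarithmic factor.*

**Proof.** The pieces leave $O(1)$ possibilities for the weak orders of the coordinates of $X_I=(X_i)_{i\in I}$ among themselves and among the $a_m$ and $b_m$. If $|I|=N$, these orders determine the cell.

Otherwise fix one possibility and any $X'_I$ realizing it, not necessarily on $\partial\mathcal R$. Let $X$ be canonical with these data. Apply increasing bijections of the two axes that fix the $a_m$ and $b_m$ and take $X_I$ to $X'_I$. This gives a point $X'$ in the cell of $X$.

Small moves of $X$ within $\Omega^N$ that leave $X_I$ fixed are feasible, so they do not beat $X$. By Lemma 2.1 a) and b), $X'$ is unbeaten in $S=\{Y\in\Omega^N:Y_I=X'_I\}$. By Lemma 2.3 and Lemma 2.1 c), such points lie in $O(M)$ cells. These are the cells of the vertices and edge midpoints of the tracks. □

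For each listed $\tau$ with $Q_\tau\neq\emptyset$, let $\pi_\tau$ be the track given by Lemma 2.2 for $Q_\tau$, with $(g^1,g^2)=-f$ and ties broken by $-\kappa$.

**Proposition 3.4.** *Every canonical location of type $\tau$ lies on $\pi_\tau$, and $f(\pi_\tau)$ is the graph of a concave function. There are $O(M^N)$ tracks $\pi_\tau$, with $O(M^{N-1}(M+K))$ edges in total.*

**Proof.** Let $X$ be canonical of type $\tau$, and let $Y$ be the point of $\pi_\tau$ with $f^1(Y)=f^1(X)$. If $Y\ne X$, then $X$ beats $Y$, contrary to Lemma 3.2. Concavity follows from Lemma 2.2.

There are $O(M^{|I|})$ choices of pieces, so Lemma 3.3 gives $O(M^N)$ types. The polytope $Q_\tau$ needs $O(1+\sum_{i\in I}\nu(A_i))$ inequalities. For $I\ne\emptyset$ the sum of this quantity over all choices of pieces is $O(M^{|I|-1}(M+K))$. The additional factor $O(M)$ for the cells occurs only if $|I|\le N-1$. The case $I=\emptyset$ contributes $O(M)$. □

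### 3.3 The algorithm

*Algorithm for solving (RBNM)*

1. Sort the $a_m$ and $b_m$, form the prefix sums, and mark $\partial\mathcal R$.
2. If $K\le M$, compute the tracks of Proposition 3.1. Otherwise compute those of Proposition 3.4.
3. Delete the infeasible points from every edge of every track.
4. Compute the lower envelope of the images of the remaining segments.
5. **Output:** the points of the envelope that lie strictly below all its points further left, with their preimages on the segments.

**Theorem 3.5.** *The algorithm computes $\mathcal Z_{par}$, and one Pareto location for each of its points, in $O(\mu^{N-1}(M+K)\log(M+K))$ time.*

**Proof.** Put $W=\mu^{N-1}(M+K)$. Steps 1 and 2 take $O(W\log(M+K))$ time and produce $O(W)$ edges.

On an edge, each facility lies in $int(\mathcal R)$ during one relatively open interval, possibly empty. This interval is found in $O(\log K)$ time. So Step 3 leaves at most $N+1$ closed segments per edge. Their images are attainable and contain the front, so their non-dominated points are exactly the front.

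Step 4 takes $O(W\log W)$ time [Hershberger, 1989], and Step 5 is one sweep. □

In particular, a forbidden rectangle can be combined with two criteria in $O(M\log M)$ time for every fixed $N$.

## 4 Bounding the Front

Put $\alpha_1(m)=\lceil m/2\rceil$. For $k\ge2$ put $\alpha_k(1)=0$ and $\alpha_k(m)=1+\alpha_k(\alpha_{k-1}(m))$ for $m\ge2$. Then $\alpha(m)=\min\{k:\alpha_k(m)\le3\}$. The $\alpha_k$ are non-decreasing, $1\le\alpha_k(m)<m$ for $m\ge2$, and $\alpha(m^{O(1)})=O(\alpha(m))$; see [Nivasch, 2010].

### 4.1 Envelopes of concave chains

A *concave chain* is the graph of a concave piecewise linear function on a compact interval, its *domain*. A single point counts as a chain with one edge.

For $c$ convex polygons with $n$ edges in total, a face of the common exterior can have complexity $\Theta(n\alpha(c))$ [Aronov and Sharir, 1997]. We show that for lower envelopes of concave chains the factor $\alpha$ is paid per chain and not per edge. We have not found this bound in the literature. The recursion is modelled on those for Davenport–Schinzel sequences in [Hart and Sharir, 1986] and [Nivasch, 2010].

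A *link system* consists of $m$ consecutive open intervals, called *strips*, and $c$ chains. Each chain $C$ has a domain $dom(C)$, which is the closure of a union of consecutive strips. It also has a set of *links*, which are intervals $[\ell,r]\subseteq dom(C)$ with pairwise disjoint interiors and with endpoints in strips. We require:

- **(L1)** Each link joins two different strips, and no two links join the same pair of strips.
- **(L2)** If a link $[\ell,r]$ of $C$ and a link $[\ell',r']$ of $C'$ *cross*, meaning $\ell<\ell'<r<r'$, then $\ell\notin dom(C')$ and $r'\notin dom(C)$.

**Lemma 4.1.** *For every $k\ge1$, a link system has at most $2kc+6k(m-1)\alpha_k(m)$ links.*

**Proof.** For $k=1$ or $m=1$ this follows from (L1). We use induction on $k$ and then on $m$.

Put $t=\alpha_{k-1}(m)$. Group the strips into $m'=\lceil m/t\rceil$ *bands* of at most $t$ consecutive strips. A chain is *local* if its domain lies in one band, and *global* otherwise. Let there be $c_0$ local and $c_1$ global chains.

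Since $\alpha_k(t)=\alpha_k(m)-1$, induction on $m$ shows that the local chains have at most
$$2kc_0+6k(m-1)(\alpha_k(m)-1)\tag{4.1}$$
links. We remove the links of the global chains in four rounds.

1. *Links inside one band.* Their chains extend beyond the band to the left or to the right. By (L2), the links of the chains extending to the left do not cross each other. They form a simple outerplanar graph on the $m_B$ strips of the band, so there are at most $2(m_B-1)$ of them. The same holds on the right. This round removes at most $4(m-1)$ links.

2. *Links leaving the first band or entering the last band of their chain.* There are at most $2c_1$ of these.

3. *Parallel links.* Every remaining link joins two bands that lie entirely in the domain of its chain. By (L2), the links starting in a given band are totally ordered by inclusion, and so are the links ending in a given band. The links joining a given pair of bands are consecutive in both orders.

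   By (L1), two successive links joining the same bands have a strip boundary between their left endpoints or between their right endpoints. Each boundary serves at most once in each role. So we can keep one link for each joined pair of bands by removing at most $2(m-1)$ links.

4. *All other links.* Shrink each domain to the bands it contains entirely. The remaining links form a link system whose strips are the bands. We have $(m'-1)\alpha_{k-1}(m')\le(m'-1)t\le m-1$. By induction on $k$, at most $2(k-1)c_1+6(k-1)(m-1)$ links remain.

The four rounds remove at most $2kc_1+6k(m-1)$ links. Adding (4.1) gives the claim. □

**Theorem 4.2.** *Let $c$ concave chains have $n$ edges in total, and let every vertical line meet at most $s$ of them. Then their lower envelope consists of $O(n+c\,\alpha(s))$ points and segments.*

**Proof.** We first prove the bound $O(n+c\,\alpha(c))$. The endpoints of the domains define fewer than $2c$ strips. On each strip where it is defined, the envelope $E$ is concave.

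Call a maximal open subinterval of a strip on which $E$ is affine a *part*. In each part choose a *witness* that is not the abscissa of a vertex of any chain. Among the chains attaining $E$ at the witness, take the one of least index, and label the witness with its edge there. The line of this edge agrees with $E$ on the part. It lies strictly above $E$ at all other witnesses of the strip.

Join successive witnesses with the same label by a link. The number of parts is at most $n$ plus the number of links. Links of the same chain have disjoint interiors.

*Property (L1).* An edge labels at most one witness in each strip. If two links joined the same two strips, their lines would be distinct and would cross in both strips. This is impossible.

*Property (L2).* Let $\ell<\ell'<r<r'$, and let $L$ be the line of the edge labelling $\ell$ and $r$. Suppose that $\ell\in dom(C')$. The function $C'-L$ is concave on $[\ell,r]$, non-negative at $\ell$ and $r$, and non-positive at $\ell'$. So it vanishes on $[\ell,r]$. Then $C$ and $C'$ both attain $E$ at $\ell$ and at $\ell'$, contrary to the choice of least indices. The case $r'\in dom(C)$ is symmetric.

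Lemma 4.1 with $k=\alpha(2c)$ now gives $O(c\,\alpha(c))$ links.

For the general bound assume $s\le c$. Cut the plane by vertical lines through the first, the last and every $s$-th endpoint of the domains. There are $O(c/s)$ slabs, and each is met by at most $3s$ chains. Cutting adds $O(s)$ edges per slab. Apply the first bound in each slab. □

### 4.2 The size of the front

To apply Theorem 4.2 to the tracks $\pi_\tau$, we must control how often they leave the feasible set. Call a maximal connected set of feasible points of a track a *run*.

A *class* of a cell $\sigma$ is a maximal set of $x$-coordinates that are equal on $\sigma$ and differ from all $a_m$, or the analogous set of $y$-coordinates. The classes can be shifted slightly and independently without leaving $\sigma$. A type is *coupled* if some class contains coordinates of two different facilities of $I$.

In the next two lemmas we consider only types of canonical locations.

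**Lemma 4.3.** *The tracks of the coupled types have $O(M^{N-2}(M+K))$ runs in total.*

**Proof.** Suppose that $x_i$ and $x_j$ lie in one class, with $i,j\in I$ distinct. The case of $y$-coordinates is symmetric.

Neither $A_i$ nor $A_j$ lies on a vertical construction line, and their projections to the $x$-axis intersect. The pieces of the upper boundary of $\mathcal R$ have disjoint projections, and so do those of the lower boundary. So there are $O(M)$ possible pairs $(A_i,A_j)$.

In $Q_\tau$ the value $x_i=x_j$ is confined to the intersection $J$ of the closures of the two projections. The conditions $Y_i\in\hat A_i$ and $Y_j\in\hat A_j$ therefore need only $O(1+\nu_J)$ inequalities, where $\nu_J$ counts the vertices of $\mathcal R$ in $A_i\cup A_j$ with abscissa in $int(J)$. Each vertex is counted for $O(1)$ pairs. Hence the sum of $1+\nu_J$ over all pairs is $O(M+K)$.

Summing over the other pieces, as in Proposition 3.4, gives $O(M^{|I|-2}(M+K))$ inequalities. The factor $O(M)$ for the cells occurs only if $|I|\le N-1$. By Lemma 2.2 the tracks have $O(M^{N-2}(M+K))$ edges, and each edge meets at most $N+1$ runs. □

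**Lemma 4.4.** *If $\tau$ is not coupled, then $\pi_\tau$ has $O(1)$ runs.*

**Proof.** Let $X$ be canonical of type $\tau$. There are two kinds of *motion* at $X$:

- For a class containing no coordinate of a facility of $I$, shift the class.
- For $i\in I$ whose piece is an arc, move $X_i$ along the line through an edge of $\mathcal R$ containing it. The classes of its changing coordinates move with it.

Since $\tau$ is not coupled, different motions change disjoint sets of coordinates. A motion displaces no facility of $I$ other than its own, and the line through an edge avoids $int(\mathcal R)$.

If there were two motions, $X$ would be the centre of a two-dimensional disc of feasible points in $\sigma$. If the affine map $f$ is injective on the disc, some image dominates $f(X)$. Otherwise $f$ is constant along a line through $X$, and $\kappa$ decreases in one direction along it. In both cases $X$ is beaten. So there is at most one motion.

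If $\dim Q_\tau\le1$, then $\pi_\tau$ is a segment or a point and has at most $N+1$ runs. Otherwise the motion belongs to some $i\in I$. The map $Y\mapsto Y_i$ then identifies $Q_\tau$ with the intersection of $\hat A_i$ and an axis-parallel rectangle. The track is a simple path on the boundary of this polygon.

This boundary consists of $O(1)$ subarcs of $\partial\mathcal R$ and $O(1)$ segments. So the condition $Y_i\in int(\mathcal R)$ removes $O(1)$ arcs from it. Every other $Y_j$ is constant, or equals $Y_i$, or has one constant coordinate and shares the other with $Y_i$. In the last case, $Y_j\in int(\mathcal R)$ means that $Y_i$ lies in an open strip, which removes at most two arcs. □

**Theorem 4.5.** *The size of $\mathcal Z_{par}$ is $O(\mu^{N-1}(K+M\alpha(\mu)))$.*

**Proof.** Take any family of concave chains of attainable values that contains the front. The front consists of the points of the lower envelope that lie strictly below all its points further left. Each point or segment of the envelope contributes a convex subset, so it suffices to bound the envelope.

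If $K\le M$, regard the image of each feasible segment from Proposition 3.1 as a chain. Then $n=c=O(MK^{N-1})$. Since $f^1$ is strictly monotone along tracks, $s=O(K^N)$. Theorem 4.2 gives $O(MK^{N-1}\alpha(K))$.

If $M\le K$, take the images of the runs of the $\pi_\tau$, for the types of canonical locations. Proposition 3.4 and Lemmas 4.3 and 4.4 give
$$n=O(KM^{N-1}),\qquad c=O(M^N+KM^{N-2}),\qquad s=O(M^N).$$
As $\alpha(M)=O(M)$, Theorem 4.2 gives $O(KM^{N-1}+M^N\alpha(M))$. □

### 4.3 The number of components

**Theorem 4.6.** *The front has $O(\mu^N)$ connected components.*

**Proof.** The components are ordered from left to right. For two consecutive ones, let $z$ be the right end of the closure of the first and $z'$ the left end of the closure of the second. Both values are attainable.

The points of the front before the gap equal $z$ or have second coordinate greater than $z^2$. The points after the gap equal $z'$ or have first coordinate greater than $z'^1$. If $z=z'$, this point would be non-dominated and would join the two components. So $z^1<z'^1$ or $z^2>z'^2$.

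In the first case $z\in\mathcal Z_{par}$, and $f^2(Y)\ge z^2$ for all feasible $Y$ with $f^1(Y)<z'^1$. Thus the canonical location of $z$ is a local minimizer of $f^2$. In the second case the canonical location of $z'$ is a local minimizer of $f^1$. It remains to count the canonical local minimizers $X$ of $f^q$, for $q=1,2$.

By convexity, $X$ minimizes $f^q$ on an edge problem with $I=I(X)$. By the first statement of Lemma 3.2, $X$ also maximizes $f^q$ on $Q_\tau$. So the value $f^q(X)$ is determined by the edge problem, and it is also determined by the type. Different canonical locations have different values of $f^q$. Hence their number is both $O(K^N)$ and $O(M^N)$. □

## 5 Constructing Large Fronts

Let $k\ge3$ be an integer and let $T\subset(0,k)$ be a finite set of non-integers. Let $\mathcal R$ be the convex hull of the points $(x,-x^2)$ with
$$x\in\{0,1,\dots,Nk\}\cup\{\pm(Nk+1)\}\cup T.$$
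It has $Nk+3+|T|$ edges. Let $\gamma$ be the function whose graph is its upper boundary. For $i=1,\dots,N$ put
$$B_i=[(i-1)k,\,ik]\times[\gamma(ik),\,\gamma((i-1)k)],\qquad G_i=B_i\cap F=\{(x,y)\in B_i:y\ge\gamma(x)\}.$$

**Lemma 5.1.** *Let both components of each $g_i:B_i\to\mathbb R^2$ have the form $\varphi(x)+\psi(y)$, with $\varphi$ and $\psi$ convex and piecewise linear. Let these functions have $b$ distinct breakpoints in all.*

*For any prescribed interaction weights there is an instance with at most $b+2N+6$ existing facilities, all outside $\mathcal R$, whose front is a translate of $nd(g_1(G_1)+\dots+g_N(G_N))$.*

**Proof.** Let $\Omega=[-L,L]^2$ contain $\mathcal R$ in its interior. Extend the $g_i$ to $\Omega$ without new breakpoints. The boxes $B_i$ are ordered in both coordinates. So on $\prod_i B_i$ the interaction terms equal a linear function $\sum_i\lambda_i(X_i)$. We want facility $i$ to have the individual cost
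$$g_i(X_i)-\lambda_i(X_i)+\Lambda\, l_1(X_i,B_i)\,(1,1)\tag{5.1}$$
for a large constant $\Lambda$.

On $\Omega$, an existing facility at $(a,L)$ contributes $|x-a|$ plus an affine function. Similarly, one at $(L,a)$ contributes $|y-a|$ plus an affine function. Facilities at the four corners produce every linear function, up to a constant, with non-negative weights. The last term of (5.1) adds at most $2N+2$ breakpoints over all $i$. So (5.1) can be realized, up to a constant, with the stated number of existing facilities.

There is a constant $C$ such that $l_1(Y,G_i)\le C\,l_1(Y,B_i)$ for all $Y\in F\cap\Omega$. Indeed, $F\cap\Omega$ is a finite union of convex polygons. On those that meet $B_i$ this is the error bound for linear systems of [Hoffman, 1952], and on the others it follows from compactness.

Let $\Lambda$ exceed $C$ times a Lipschitz constant of all the remaining terms. Then every feasible point outside $\prod_i G_i$ is dominated by a nearest point of $\prod_i G_i$. On that set the objective is $\sum_i g_i(X_i)$ plus a constant. □

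**Lemma 5.2.** *Suppose that $i\ge2$ or $T=\emptyset$. Let $\rho:[(i-1)k,ik]\to\mathbb R^2$ be continuous and piecewise linear, with both components convex between consecutive integers. Then there is a $g_i$ as in Lemma 5.1 such that $nd(g_i(G_i))$ is the non-dominated part of the curve $\rho$. Its breakpoints are integers or breakpoints of $\rho$.*

**Proof.** Take $g_i(x,y)=\rho(x)+\Lambda'(y-\gamma(x))(1,1)$. The slope of $-\gamma$ increases at each integer in the interior of the interval. So both components of $\rho-\Lambda'\gamma\,(1,1)$ are convex for large $\Lambda'$. Points with $y>\gamma(x)$ are dominated by the boundary point below them. □

We use the following result of [Wiernik and Sharir, 1988]: there are $r$ non-vertical segments, no two of them collinear, whose lower envelope has $\Omega(r\alpha(r))$ edges. Repeating such a configuration along a convex curve, as we do below, follows [Aronov and Sharir, 1997].

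**Theorem 5.3.** *Let $M$ and $K$ exceed a suitable constant depending on $N$, and prescribe any interaction weights. Among the instances with at most $M$ existing facilities, all outside $\mathcal R$, and at most $K$ edges, there is one whose front has size $\Omega(\mu^{N-1}(K+M\alpha(\mu)))$. There is also one whose front has $\Omega(\mu^N)$ components.*

**Proof.** Put $r=\lfloor\mu/(12N)\rfloor$, $k=3r$ and $p=\lfloor k/2\rfloor+1=\Theta(\mu)$. Then $Nk\le\mu/4$. We may therefore use up to $K/2$ points in $T$ and up to $M/2$ non-integer breakpoints.

The staircase through
$$(0,0),\ (1,0),\ (1,-1),\ (2,-1),\ \dots,\ (p-1,-(p-1))$$
has at most $k$ edges. Its non-dominated part is $\{(j,-j):0\le j<p\}$. By Lemma 5.2 we can give this front, scaled by $p^{i-2}$, to each facility $i\ge2$, using only integer breakpoints. The sum of these fronts is $\{(j,-j):0\le j<p^{N-1}\}$.

Scale $g_1$ so that $Z_1=nd(g_1(G_1))$ has diameter less than $1/2$. The front in Lemma 5.1 then consists of $p^{N-1}$ separated translates of $Z_1$, none of which dominates a point of another. We make three choices for $g_1$.

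**Case I.** Let $T=\emptyset$ and use the staircase once more. The front consists of $p^N$ isolated points.

**Case II.** Let $|T|=\lfloor K/2\rfloor$ and $g_1(x,y)=(x,y)$. Since $\gamma$ decreases strictly on $[0,k]$, the set $Z_1$ is its graph over this interval. It has size $\Omega(K)$.

**Case III.** Let $T=\emptyset$ and $h=\lfloor M/(6r)\rfloor$. Place $r$ segments of Wiernik and Sharir above the interval $(0,1)$. Extend each by two steep segments to a convex function $u_j$ on $[0,1]$. If the extensions are steep enough, $\min_j u_j$ agrees with the original envelope on a subinterval of each edge of that envelope. So it has $\Omega(r\alpha(r))$ breakpoints in $(0,1)$.

Extend the $u_j$ to $[0,h]$ by repeated reflection. Add to all of them the same convex piecewise linear function with integer breakpoints. Choose its slope jumps so large, and its slopes so negative, that all the sums are convex and strictly decreasing.

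We obtain $r$ graphs with at most $3h$ edges each. The non-dominated part of their union is the graph of their minimum. It has $\Omega(hr\alpha(r))=\Omega(M\alpha(\mu))$ breakpoints.

Choose a point $z^*$ dominated by all points of these graphs. Let $\rho$ spend three unit intervals on each graph. It goes straight from $z^*$ to the left end of the graph, follows the graph with affine first coordinate, and returns straight to $z^*$. The connecting segments are dominated by their ends on the graphs. There are at most $3hr\le M/2$ non-integer breakpoints. So Lemma 5.2 gives a set $Z_1$ of size $\Omega(M\alpha(\mu))$.

Case I proves the claim about components. The larger of the fronts in Cases II and III proves the claim about the size. □

## 6 Conclusions

For a fixed number of new facilities and one convex forbidden polygon, Theorems 4.5, 4.6 and 5.3 determine the worst-case size and number of components of the front up to constant factors. The lower bounds hold for any interaction weights, so interaction does not change these orders of growth. Theorem 3.5 computes the front within a logarithmic factor of its worst-case size.

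Several questions remain open here. We have not optimized the dependence on $N$. Our running time depends on $M$ and $K$ and not on the size of the particular front, so an output-sensitive algorithm would be of interest. Finally, Lemma 3.2 needs a convex region and Theorem 4.2 needs a planar objective space. Non-convex regions and three or more criteria will therefore require further ideas.

## References

[Aronov and Sharir, 1997] Aronov, B. and Sharir, M. (1997). The common exterior of convex polygons in the plane. *Computational Geometry*, 8:139–149.

[Aspvall and Shiloach, 1980] Aspvall, B. and Shiloach, Y. (1980). A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality. *SIAM Journal on Computing*, 9:827–845.

[Carrizosa et al., 1995] Carrizosa, E., Conde, E., Muñoz, M., and Puerto, J. (1995). Planar point-objective location problems with nonconvex constraints: a geometrical construction. *Journal of Global Optimization*, 6:77–86.

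[Gärtner et al., 2013] Gärtner, B., Helbling, C., Ota, Y., and Takahashi, T. (2013). Large shadows from sparse inequalities. arXiv:1308.2495.

[Günther, 2017] Günther, C. (2017). Pareto efficient solutions in multi-objective optimization involving forbidden regions. Optimization Online, preprint 6306.

[Hamacher and Nickel, 1992] Hamacher, H. W. and Nickel, S. (1992). Restricted planar location problems and applications. Preprint 227, Universität Kaiserslautern.

[Hamacher and Nickel, 1993] Hamacher, H. W. and Nickel, S. (1993). Multicriterial planar location problems. Preprint 243, Universität Kaiserslautern.

[Hart and Sharir, 1986] Hart, S. and Sharir, M. (1986). Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 6:151–177.

[Hershberger, 1989] Hershberger, J. (1989). Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. *Information Processing Letters*, 33:169–174.

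[Hoffman, 1952] Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265.

[Kovalev, 1988] Kovalev, M. D. (1988). A property of convex sets and its application. *Matematicheskie Zametki*, 44:89–99.

[Maier and Hamacher, 2019] Maier, A. and Hamacher, H. W. (2019). Complexity results on planar multifacility location problems with forbidden regions. *Mathematical Methods of Operations Research*, 89:433–484.

[Nickel, 1993] Nickel, S. (1993). Bicriterial and restricted planar 2-Median problems. Preprint 242, Universität Kaiserslautern.

[Nivasch, 2010] Nivasch, G. (2010). Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations. *Journal of the ACM*, 57(3), Article 17.

[Picard and Ratliff, 1978] Picard, J.-C. and Ratliff, H. D. (1978). A cut approach to the rectilinear distance facility location problem. *Operations Research*, 26:422–433.

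[Puerto and Rodríguez-Chía, 2008] Puerto, J. and Rodríguez-Chía, A. M. (2008). Quasiconvex constrained multicriteria continuous location problems: structure of nondominated solution sets. *Computers & Operations Research*, 35:750–765.

[Wiernik and Sharir, 1988] Wiernik, A. and Sharir, M. (1988). Planar realizations of nonlinear Davenport–Schinzel sequences by segments. *Discrete & Computational Geometry*, 3:15–47.
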